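\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ph}{\varphi}

\begin{document}

\title{Ad Types with an Unknown Feed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ad Types Problem, each of $k$ ad types has its own non-increasing discount curve over $n$ ordered slots. We ask how much welfare is lost if the ads must be placed before it is known how many slots the user will see. Values and curves are given in advance, the feed length does not depend on the ads shown, and the benchmark is the optimal matching for the realized length. Without gap rules, we find the exact worst-case loss. 1) For deterministic allocations it is the golden ratio $\ph=1.618\ldots$. It is attained by dividing the discounts of slot $j$ by $1+(j-1)\ph$ and solving the problem once. With payments collected at the end of the session, this rule is incentive compatible for every feed length. 2) For randomized allocations, with no incentive constraint, the loss is an algebraic number $\rho=1.2591\ldots$. The same constant gives a tight prophet inequality when the length is drawn from an arbitrary known distribution. Both upper bounds hold for all $k$ and $n$, and both are tight with two types and at most three slots.

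With gap rules, the worst-case loss is exactly $k$ for randomized allocations. For deterministic allocations it is unbounded already with two types.
\end{abstract}

\section{Introduction}

A position auction \cite{V07,EOS07} sorts the ads by value and fills the slots from the top. The auctioneer does not need to know how many slots the user will look at: wherever the user stops, the ads seen so far form an optimal allocation of the slots seen so far. This matters in a content feed, where one session ends after two ads and the next after two hundred.

Colini-Baldeschi, Mestre, Schrijvers and Wilkens \cite{CMSW} introduced the Ad Types Problem to model feeds in which different kinds of ads lose value at different rates down the page. They note that the number of ads to be shown is unknown at the start of a session, and suggest that this may be a difficulty for pricing more than for allocation. Their model then takes the number of slots as given. With two or more types, however, the best ad for the first slot depends on how far the user will scroll.

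\begin{example}\label{ex:intro}
A video ad bids \$12 and has discounts $(\frac12,\frac12)$. A link ad bids \$8 and has discounts $(\frac12,0)$. If the link ad goes first and the user leaves after one slot, welfare is \$4 where \$6 was possible. If the video ad goes first and the user sees both slots, welfare is \$6 where \$10 was possible.
\end{example}

We ask how large this loss can be. Call an allocation \emph{$r$-robust} if, for every $t$, its first $t$ slots earn at least a $1/r$ fraction of the optimal welfare for $t$ slots. Equivalently, the allocation is an $r$-approximation even after all discount curves are multiplied by a common unknown curve that is non-negative and non-increasing.

Without gap rules, every instance has a $\ph$-robust allocation, where $\ph=(1+\sqrt5)/2$. To find it, the auctioneer maximizes expected welfare as if the user reached slot $j$ with probability $1/(1+(j-1)\ph)$. These probabilities do not depend on the instance, so the rule can be priced truthfully. A lottery over allocations can do much better: its optimal ratio is
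\begin{equation}\label{eq:rho}
\rho=1+\sigma^3+\sigma^4=1.259133\ldots,\quad\text{where }\ \sigma^4+\sigma^3-2\sigma^2-3\sigma+2=0,\ \ 0<\sigma<1.
\end{equation}
Both results come from one decomposition, which bounds an instance with any number of types by a sum of simple instances with two types.

Gap rules, which force ads of given types to be spaced apart, change the answer. The optimal randomized ratio becomes the number of types, and no constant deterministic ratio is possible.

\subsection{Related Work}

\paragraph{Assignment Problem.}
To our knowledge this question has not been studied, but known algorithms give some bounds. Since all ads prefer earlier slots, the heaviest-edge-first greedy algorithm can be run so that it fills the slots from the top. It is therefore $2$-robust. The same observation applies when each ad's weights are scaled by a random factor, so the perturbed greedy algorithm of Tang, Wu and Zhang \cite{TWZ} (see also \cite{AGKM}) has ratio $e/(e-1)\approx1.582$. When all discounts are $0$ or $1$, our problem is a special case of collecting items from a decremental queue, for which Bienkowski et al.\ \cite{B08} give a deterministic ratio of $1.737$. Our lower bound of $\ph$ is their two-item example \cite[Fact 4]{B08}; the matching upper bound is what is new.

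Hassin and Rubinstein \cite{HR02} study a different kind of robust matching, whose $t$ \emph{heaviest} edges must compete with every matching of $t$ edges. They obtain ratio $\sqrt2$ by maximizing the sum of squared weights. Matuschke, Skutella and Soto \cite{MSS} obtain $\ln4$ with a lottery. The idea of optimizing a single modified objective, and the view of a robust lottery as a strategy in a zero-sum game, are taken from this line of work. In our problem the edges that count are determined by their slots, and neither result applies.

\paragraph{Ad Auctions.}
Elzayn et al.\ \cite{ECLS} study equilibria of the greedy and optimal allocation rules for ad types with a known number of slots. Babaioff, Blumrosen and Roth \cite{BBR} sell an unknown number of identical items, which is the case of one type with a constant curve. They show that a deterministic truthful auction that charges each winner on allocation cannot guarantee a constant fraction of the welfare. This is why we collect payments when the session ends.

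Benchmarks that know a random horizon appear in product framing \cite{GLTW} and in prophet inequalities with uncertain supply \cite{ABGMW}. The constant guarantees there restrict the distribution of the horizon, whereas ours holds for every distribution. The value $1.259$ also appears as the pure price of anarchy of the generalized second-price auction with three bidders \cite{C15}. We use no connection between the two problems.

\subsection{Contributions}

Throughout, the curves are known and non-increasing, and the feed length is independent of the allocation. The first three results assume that there are no gap rules.

\begin{itemize}
\item {\bf Deterministic Allocation.} One call to the algorithm of \cite{CMSW} produces a $\ph$-robust allocation, and $\ph$ is best possible (Theorem~\ref{thm:det}).
\item {\bf Randomized Allocation.} For every distribution of the feed length, knowing the realized length increases the optimal expected welfare by a factor of at most $\rho$ (Theorem~\ref{thm:prophet}). Every instance has a $\rho$-robust lottery, computable in polynomial time (Corollary~\ref{cor:lottery}). Both statements are tight (Lemma~\ref{lem:tight}).
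\item {\bf Pricing.} With end-of-session payments, the $\ph$-robust rule is incentive compatible for every feed length (Theorem~\ref{thm:ic}). For independent regular values, a variant with reserve prices earns a $1/\ph$ fraction of the optimal revenue at every length (Corollary~\ref{cor:revenue}). We leave open whether a $\rho$-robust lottery can be incentive compatible.
\item {\bf Gap Rules.} With gap rules and $k$ types, the optimal randomized ratio over all $n$ is $k$. The deterministic ratio can be as large as $\sqrt n$ for $k=2$ (Theorems~\ref{thm:gaplow} and~\ref{thm:gapup}).
\end{itemize}

\section{Preliminaries}

This section recalls the facts we use about auctions and matchings, and defines the model.

\subsection{Auction Theory}\label{ss:auction}

Advertiser $i$ has a private value $v_i\ge0$ per conversion and bids $b_i\ge0$. Her utility is $v_ix_i(b)$ minus her payment, where $x_i(b)$ is her expected number of conversions. We use two results of Myerson \cite{M81}.

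First, if $x_i$ is non-decreasing in $b_i$, then the payment
\begin{equation}\label{eq:myerson}
b_i\,x_i(b)-\int_0^{b_i}x_i(z,b_{-i})\,dz
\end{equation}
makes truthful bidding a dominant strategy with non-negative utility. We call such an auction \emph{incentive compatible}.

Second, suppose that the values are independent, and that $v_i$ has finite mean, distribution function $F_i$, and positive density $f_i$ on an interval starting at $0$. Its \emph{virtual value} is $\psi_i(v)=v-(1-F_i(v))/f_i(v)$, and we call $v_i$ \emph{regular} if in addition $\psi_i$ is non-decreasing. Any truthful, individually rational auction has expected revenue at most $\EE\sum_i\psi_i(v_i)x_i(v)$, with equality under the payments \eqref{eq:myerson}.

\subsection{Ad Types with an Unknown Feed Length}

There are slots $1,\dots,n$ and a finite set of ads, each of one of $k$ publicly known types.

\begin{itemize}
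\item {\bf Valuations.} Type $\theta$ has a curve $\alpha^{(\theta)}_1\ge\dots\ge\alpha^{(\theta)}_n\ge0$. Ad $i$ of type $\theta$ is worth $v_{ij}=v_i\alpha^{(\theta)}_j$ in slot $j$. Since $k$ is unrestricted, this covers every non-negative matrix with non-increasing rows.
\item {\bf Gap rules.} An \emph{allocation} is a matching of ads to slots such that, whenever slots $j<j'$ hold ads of types $\theta$ and $\theta'$, we have $j'-j>G_{\theta\theta'}$. Here $G$ is a matrix of non-negative integers, and $G=\mathbf 0$ means that there are no gap rules.
\item {\bf Feed length.} The user sees slots $1,\dots,t$, for some $t\in\{1,\dots,n\}$ that is revealed only when the session ends. The welfare of an allocation $M$ and the benchmark are
\[
W_t(M)=\sum_{(i,j)\in M,\ j\le t}v_{ij},\qquad \OPT_t=\max_M W_t(M).
\]
\end{itemize}

An allocation is \emph{$r$-robust} if $\OPT_t\le r\,W_t(M)$ for all $t$. A lottery over allocations is $r$-robust if $\OPT_t\le r\,\EE\,W_t(M)$ for all $t$. Choosing ads as the user scrolls gives no extra power, since all the auctioneer learns is that the session has not yet ended.

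The curves must be non-increasing for a constant ratio to be possible. If a single ad is worth $B^j$ in slot $j$, any lottery uses some slot $t$ with probability at most $1/n$, and then earns at most $(1/n+1/B)\OPT_t$.

\subsection{Matching Duality}\label{ss:dual}

Let $G=\mathbf0$. Given slot weights $\pi_1\ge\dots\ge\pi_n\ge0$, call $M$ \emph{$\pi$-optimal} if it maximizes $\sum_{(i,j)\in M}\pi_jv_{ij}$. The curves $\pi_j\alpha_j^{(\theta)}$ are non-increasing, so this is again an Ad Types instance. Given the $n$ best ads of each type in sorted order, it can be solved with $O(n^2(k+\log n))$ arithmetic operations \cite[Theorem 3.1]{CMSW}.

By linear programming duality, for every $\pi$-optimal $M$ there are utilities $u_i\ge0$ and prices $p_j\ge0$ with
\begin{equation}\label{eq:dual}
u_i+p_j\ge\pi_jv_{ij}\quad\text{for all }i,j,
\end{equation}
such that equality holds on $M$, unmatched ads have $u_i=0$, and empty slots have $p_j=0$.

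\section{Unknown Feed Length without Gap Rules}

In this section $G=\mathbf0$. We give the deterministic rule and the decomposition behind it (Section~\ref{ss:det}), apply the same decomposition to random lengths and lotteries (Section~\ref{ss:rand}), and then discuss payments and reserve prices (Sections~\ref{ss:price} and~\ref{ss:reserve}). We write $z^+=\max(z,0)$, and slot indices in sums always start at~$1$.

\subsection{Finding a Robust Allocation}\label{ss:det}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE Values $v_i$ and non-increasing discount curves $\alpha^{(\theta)}$.
\ENSURE A $\ph$-robust allocation.
\STATE Set $\pi_j\leftarrow 1/(1+(j-1)\ph)$ for $j=1,\dots,n$.
\RETURN a $\pi$-optimal allocation, breaking ties by any fixed rule.
\end{algorithmic}
\caption{Allocation for an unknown feed length.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:det}
Without gap rules, Algorithm~\ref{alg:main} returns a $\ph$-robust allocation using $O(n^2(k+\log n))$ arithmetic operations. There is an instance with two types and two slots that has no $r$-robust allocation for any $r<\ph$.
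\end{theorem}

The difficulty is that the optimal matchings for different lengths can disagree in every slot. We control all of them with the dual solution of the one weighted problem.

\subsubsection{Reducing to Two Types}

Fix weights $\pi_1>\dots>\pi_n>0$ and put $c_j=1/\pi_j$. A \emph{layer} $L$ consists of numbers $0<\gamma_1\le\dots\le\gamma_n\le\gamma$ and a set $J$ of slots such that
\[
\gamma_j\le c_j\ \text{ for all }j,\qquad \gamma_j=c_j\ \text{ for }j\in J.
\]
Writing $N=|J|$, define
\[
a_t(L)=\sum_{j\le t}(\gamma-\gamma_j)+\sum_{j\in J,\ j\le t}\gamma_j,
\qquad
o_t(L)=\sum_{j\le t}(\gamma-\gamma_j)+\sum_{t-N<j\le t}\gamma_j.
\]
A layer describes an instance with two types: $N$ \emph{flat} ads worth $\gamma$ in every slot, and $n$ \emph{fading} ads worth $\gamma-\gamma_j$ in slot $j$. Placing the flat ads in $J$ earns $a_t$. An auctioneer who knows $t$ saves them for the last slots that the user sees, and earns $o_t$.

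\begin{lemma}[Layer lemma]\label{lem:layer}
Let $\pi_1>\dots>\pi_n>0$ and let $M$ be $\pi$-optimal. There are finitely many layers $L$ and multipliers $\lambda_L>0$ such that, for every $t$,
\[
W_t(M)=\sum_L\lambda_L\,a_t(L)\qquad\text{and}\qquad\OPT_t\le\sum_L\lambda_L\,o_t(L).
\]
\end{lemma}

\begin{proof}
Take $(u,p)$ as in Section~\ref{ss:dual}. Set $p_{n+1}=0$ and choose any $c_{n+1}>c_n$. For $j\le n+1$ and $x\ge0$, let
\[
g_j(x)=\min_{l\le j}\ c_l\,(x+p_l).
\]
For $l\le j\le n$, monotonicity of the curves and \eqref{eq:dual} give $v_{ij}\le v_{il}\le c_l(u_i+p_l)$. Hence
\begin{equation}\label{eq:env}
v_{ij}\le g_j(u_i)\ \text{ for all }i,j,\qquad v_{ij}=c_j(u_i+p_j)=g_j(u_i)\ \text{ for }(i,j)\in M.
\end{equation}

Cut $(0,\infty)$ at the numbers $u_i$ and at the crossing points of the $n+1$ lines. For $x$ in one of the resulting open intervals, put $\gamma_j(x)=g_j'(x)$ and $\gamma(x)=g_{n+1}'(x)$. Let $J(x)$ be the set of slots whose ad in $M$ has $u_i>x$.

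We check that this is a layer $L(x)$. The slope $g_j'(x)$ equals $c_l$, where $l\le j$ is the unique index attaining the minimum. When $j$ increases by one, this index either stays the same or becomes $j+1$. So the slopes are non-decreasing in $j$, and $\gamma_j(x)\le c_j$. If $j\in J(x)$, then by \eqref{eq:env} line $j$ is lowest among the first $j$ lines at some point $u_i>x$. It is the steepest of these lines, so it is also lowest at $x$, and $\gamma_j(x)=c_j$.

For large $x$, all the functions $g_j$ coincide with line $1$. Since $g_{n+1}(0)=0$, it follows that $g_j(0)=\int_0^\infty(\gamma(x)-\gamma_j(x))\,dx$. Thus for every $y\ge0$,
\begin{equation}\label{eq:int}
g_j(y)=\int_0^\infty\Big(\gamma(x)-\gamma_j(x)+\mathbf 1[y>x]\,\gamma_j(x)\Big)\,dx.
\end{equation}

Given an allocation, let $y_j=u_i$ if slot $j$ holds ad $i$, and $y_j=0$ if slot $j$ is empty. In $M$, slot $j$ earns exactly $g_j(y_j)$. For a filled slot this is \eqref{eq:env}, and for an empty slot it follows from $p_j=0$. Summing \eqref{eq:int} over $j\le t$ gives $W_t(M)=\int_0^\infty a_t(L(x))\,dx$.

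In any other allocation, slot $j$ earns at most $g_j(y_j)$. Every ad with positive utility is matched in $M$, so exactly $|J(x)|$ ads have $u_i>x$. Hence at most $|J(x)|$ slots have $y_j>x$. As $\gamma_j(x)$ is positive and non-decreasing in $j$,
\[
\sum_{j\le t}\mathbf 1[y_j>x]\,\gamma_j(x)\le\sum_{t-|J(x)|<j\le t}\gamma_j(x).
\]
Therefore $\OPT_t\le\int_0^\infty o_t(L(x))\,dx$.

Finally, $L(x)$ is constant on each interval, and $a_t=o_t=0$ on the unbounded one. Take the lengths of the bounded intervals as the multipliers.
\end{proof}

\subsubsection{The Golden Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The running time is that of Section~\ref{ss:dual}. For the lower bound, take one ad worth $(1,1)$ in the two slots and another worth $(1/\ph,0)$. If the first ad gets slot $1$, then $W_2=1$ and $\OPT_2=\ph$. Otherwise $W_1\le1/\ph$ and $\OPT_1=1$.

For the upper bound, let
\[
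\eta=\sqrt5-2=\ph^{-3}=\frac2\ph-1=\frac3\ph-\ph=0.236\ldots.
\]
Multiplying all weights by $\ph/2$ does not change the $\pi$-optimal allocations. After this scaling,
\[
c_j=2j-1+\eta,\qquad S_m:=\sum_{j\le m}c_j=m^2+\eta m,
\]
and we use these formulas for indices beyond $n$ as well. By Lemma~\ref{lem:layer}, it suffices to prove $o_t\le\ph\,a_t$ for every layer and every $t$. Put $D=\sum_{j\le t}(\gamma-\gamma_j)$.

\emph{Case 1: $\gamma<c_{t+1}$.} Every $j\in J$ has $c_j=\gamma_j\le\gamma$, and so $j\le t$. Thus $a_t\ge D+S_N$, while $o_t\le D+N\gamma$. Since $\ph^2-\ph=1$,
\begin{equation}\label{eq:case1}
\ph\,(\ph a_t-o_t)\ge D+\ph^2S_N-\ph N\gamma.
\end{equation}
For every integer $m\ge0$ we have
\[
D\ge\sum_{j\le t}(\gamma-c_j)^+=\sum_{j\ge1}(\gamma-c_j)^+\ge m\gamma-S_m.
\]
Let $f$ be the fractional part of $\ph N$. Average this inequality for $m=\lfloor\ph N\rfloor$ and $m=\lfloor\ph N\rfloor+1$, with weights $1-f$ and $f$. Then $m$ has mean $\ph N$ and variance $f(1-f)$, so
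\[
D\ge\ph N\gamma-\ph^2N^2-f(1-f)-\eta\ph N.
\]
The right side of \eqref{eq:case1} is therefore at least $\eta N-f(1-f)$. For $N=0$ this is $0$. For $N=1$ it is also $0$, because $f=\ph^{-1}$ and $1-f=\ph^{-2}$. For $N\ge2$ it is at least $2\eta-\frac14>0$.

\emph{Case 2: $\gamma\ge c_{t+1}$.} Let $J$ have $e$ elements that are at most $t$, and put
\[
K=(t-N)^+,\qquad h=\min\{t,\max\{1,N-e\}\}.
\]
If $N>e$, the largest element of $J$ is at least $t+N-e$, so $\gamma\ge c_{t+N-e}$. Together with the case assumption, this gives $\gamma\ge c_{t+h}$. Also $K+e\ge(t-(N-e))^+\ge t-h\ge0$.

We have $a_t\ge D+S_e$ and $o_t=t\gamma-\sum_{j\le K}\gamma_j$, so
\[
\ph a_t-o_t\ \ge\ \frac{t\gamma}{\ph}-\ph\sum_{j\le t}\gamma_j+\sum_{j\le K}\gamma_j+\ph S_e\ \ge\ \frac{t\,c_{t+h}}{\ph}-\ph S_t+S_K+\ph S_e.
\]
The second step holds because each $\gamma_j$ has a negative total coefficient and is at most $c_j$. By Cauchy--Schwarz, $(K+e)^2\le(1+1/\ph)(K^2+\ph e^2)=\ph(K^2+\ph e^2)$. Hence $S_K+\ph S_e\ge(t-h)^2/\ph+\eta(t-h)$, and
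\begin{align*}
\ph a_t-o_t&\ge\frac{t(2t+2h-1+\eta)+(t-h)^2}{\ph}-\ph(t^2+\eta t)+\eta(t-h)\\
&=\eta t^2-\frac t\ph+\frac{h^2}{\ph}-\eta h\\
&\ge(t-1)\Big(\eta(t+1)-\frac1\ph\Big).
\end{align*}
The last step sets $h=1$, which is allowed because $h^2/\ph-\eta h$ increases for $h\ge1$. The final expression is $0$ for $t=1$. It is positive for $t\ge2$, since $3\eta>0.7>1/\ph$.
\end{proof}

\subsection{Random Lengths and Lotteries}\label{ss:rand}

The polynomial in \eqref{eq:rho} has derivative $(4\sigma+3)(\sigma^2-1)$, which is negative on $(0,1)$. The polynomial is positive at $0.55$ and negative at $0.56$, so $\sigma$ is well defined and lies between these numbers. Put $\kappa=\rho-1=\sigma^3+\sigma^4$. Then
\begin{equation}\label{eq:kappa}
\kappa>\tfrac14\qquad\text{and}\qquad3\sigma+2\sigma^2=2+\kappa.
\end{equation}

Let the feed length be a random variable $T$, and put $\pi_j=\Pr[T\ge j]$. Then $\EE\,W_T(M)=\sum_{(i,j)\in M}\pi_jv_{ij}$, so an auctioneer who knows the distribution chooses a $\pi$-optimal allocation.

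\begin{theorem}\label{thm:prophet}
For every instance without gap rules and every distribution of $T$ on $\{1,\dots,n\}$,
\[
\EE\,\OPT_T\le\rho\cdot\max_M\EE\,W_T(M).
\]
\end{theorem}

We will split each layer into $N$ parts, each with one flat ad. The following inequality handles a single part.

\begin{lemma}\label{lem:scalar}
For all $m\ge0$ and $1=z_0\le z_1\le\dots\le z_m$,
\[
\Phi(z):=\sum_{s=1}^m\Big(1-\frac{z_{s-1}}{z_s}-\kappa(z_s-1)\Big)\le\kappa.
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. For $m=1$, we have $\Phi=1+\kappa-1/z_1-\kappa z_1\le1+\kappa-2\sqrt\kappa<\kappa$.

For $m=2$, we have $\Phi=2+2\kappa-Q$, where
\[
Q=\frac1{z_1}+\frac{z_1}{z_2}+\kappa z_1+\kappa z_2.
\]
This is a convex function of $(\log z_1,\log z_2)$. Its partial derivatives in these variables are $-1/z_1+z_1/z_2+\kappa z_1$ and $-z_1/z_2+\kappa z_2$. At $z_1=1/(\sigma+\sigma^2)$ and $z_2=z_1/\sigma$, the four terms of $Q$ equal $\sigma+\sigma^2$, $\sigma$, $\sigma^2$ and $\sigma$, so both derivatives vanish. The minimum of $Q$ is thus $3\sigma+2\sigma^2=2+\kappa$, and $\Phi\le\kappa$.

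For $m\ge3$ we use induction. Since $\Phi\le m-\kappa(z_m-1)$, the maximum is attained. Suppose that $z_s=z_{s-1}$ for some $s$ at a maximizer. Deleting $z_s$ removes a non-positive term and leaves the other terms unchanged, so the induction hypothesis applies.

Otherwise the maximizer is interior and all partial derivatives vanish. With $w_s=1/z_s$ for $0\le s\le m$ and $w_{m+1}=0$, this says
\[
w_{s+1}=\frac{w_s^2}{w_{s-1}}-\kappa\qquad(1\le s\le m).
\]
Using $w_1<w_0=1$ and $\kappa>\frac14$, we get $w_2<\frac34$ and $w_3/w_2<w_2/w_1=w_1-\kappa/w_1<\frac34$. Then $w_3<\frac9{16}-\frac14=\frac5{16}$, and $w_4<\frac{15}{64}-\frac14<0$. This contradicts $w_4\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prophet}]
Both sides are continuous in the distribution, so we may assume that every length has positive probability. Then $\pi_1>\dots>\pi_n>0$, and $\pi_j=0$ for $j>n$. By Lemma~\ref{lem:layer}, it suffices to show $\EE\,o_T\le\rho\,\EE\,a_T$ for each layer.

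Put $D=\sum_{j\le n}\pi_j(\gamma-\gamma_j)$. We have $\pi_j\gamma_j=1$ for $j\in J$, and $\Pr[T-N<j\le T]=\pi_j-\pi_{j+N}$. Hence
\[
\EE\,a_T=D+N,\qquad\EE\,o_T=D+\sum_{j\le n}(\pi_j-\pi_{j+N})\gamma_j.
\]
So we must prove
\begin{equation}\label{eq:goal}
\sum_{j\le n}\Big((\pi_j-\pi_{j+N})\gamma_j-\kappa\,\pi_j(\gamma-\gamma_j)\Big)\le(1+\kappa)N.
\end{equation}
This is clear for $N=0$. For $N\ge1$, we show that each residue class of slots modulo $N$ contributes at most $1+\kappa$.

Let the class be $j_1<\dots<j_q$. Put $y_s=\gamma\pi_{j_s}$ and $y_{q+1}=0$. The summand in \eqref{eq:goal} increases with $\gamma_j$, and $\gamma_j\le\min(1/\pi_j,\gamma)$. So the class contributes at most
\[
\sum_{s=1}^q\Big(\frac{y_s-y_{s+1}}{\max(y_s,1)}-\kappa(y_s-1)^+\Big)
=y_{m+1}+\sum_{s=1}^m\Big(1-\frac{y_{s+1}}{y_s}-\kappa(y_s-1)\Big),
\]
where $m$ is the number of indices with $y_s>1$. On the right, $y_{m+1}\le1$ has a positive coefficient: it is $1$ if $m=0$, and $1-1/y_m$ otherwise. Replacing $y_{m+1}$ by $1$ therefore gives an upper bound. That bound is $1+\Phi(1,y_m,\dots,y_1)$, which is at most $1+\kappa$ by Lemma~\ref{lem:scalar}.
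\end{proof}

An auctioneer who may randomize does not need to know the distribution.

\begin{corollary}\label{cor:lottery}
Every instance without gap rules has a $\rho$-robust lottery. For rational input, such a lottery can be computed in polynomial time.
\end{corollary}

\begin{proof}
Consider the finite zero-sum game in which the auctioneer picks $M$, an adversary picks $t$, and the auctioneer receives $\rho\,W_t(M)-\OPT_t$. By Theorem~\ref{thm:prophet}, she has a reply with non-negative payoff to every mixed strategy. By the minimax theorem, she has one lottery with non-negative payoff against every $t$.

To find such a lottery, first compute $\OPT_1,\dots,\OPT_n$. Then maximize $\lambda\le1$ over fractional matchings $x$, subject to $\sum_i\sum_{j\le t}v_{ij}x_{ij}\ge\lambda\,\OPT_t$ for all $t$. This linear program has value at least $1/\rho$. The Birkhoff--von Neumann decomposition writes its solution as a lottery over matchings in polynomial time.
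\end{proof}

The equality case of Lemma~\ref{lem:scalar} has $m=2$, and it yields a worst case with three slots.

\begin{lemma}\label{lem:tight}
The constant $\rho$ cannot be lowered in Theorem~\ref{thm:prophet} or Corollary~\ref{cor:lottery}, even with two types and three slots.
\end{lemma}

\begin{proof}
Put $\beta=\sigma^2+\sigma^3$, so that $\kappa=\sigma\beta$. Take three ads of value $1$. One is flat, with curve $(1,1,1)$. The other two have curve $d$, and $T$ has tail probabilities $\pi$, where
\[
d=(1-\beta,\ 1-\sigma-\sigma^2,\ 0)\approx(0.530,\,0.146,\,0),\qquad\pi=(1,\sigma,\beta)\approx(1,\,0.551,\,0.470).
\]
We have $\pi_j(1-d_j)=\beta$ in all three slots. So wherever the flat ad is placed,
\[
\EE\,W_T(M)\le\beta+\sum_j\pi_jd_j=1+\sigma-\beta=:A.
\]
Placing the flat ad in slot $T$ and the other ads above it shows that
\[
\EE\,\OPT_T\ge1+\pi_2d_1+\pi_3d_2=A+\beta(2-2\sigma-\sigma^2).
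\]
By \eqref{eq:kappa}, $2-2\sigma-\sigma^2=\sigma+\sigma^2-\kappa=\sigma A$. Hence $\EE\,\OPT_T\ge(1+\sigma\beta)A=\rho A$. Averaging the guarantee of an $r$-robust lottery over $T$ gives $\EE\,\OPT_T\le rA$, so $r\ge\rho$.
\end{proof}

\subsection{Computing Prices}\label{ss:price}

For a feed length $t$, let $x_i^t(b)=\alpha_j^{(\theta)}$ if ad $i$, of type $\theta$, is placed in a slot $j\le t$. Let $x_i^t(b)=0$ otherwise. VCG prices for the weighted instance would suit only advertisers who believe the weights $\pi$. We instead wait until $t$ is revealed, and charge \eqref{eq:myerson} for the rule $x^t$. Truthful bidding is then optimal even for an advertiser who knows $t$ in advance.

\begin{theorem}\label{thm:ic}
Assume that there are no gap rules, and let $\pi_1>\dots>\pi_n>0$ be independent of the bids. Choosing a $\pi$-optimal allocation, with the end-of-session payments above, is incentive compatible for every feed length. Ads that were not seen pay nothing, and each other payment can be computed from $n+1$ maximum-weight matchings.
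\end{theorem}

\begin{proof}
Fix an ad $i$ with curve $\alpha$, and fix the other bids. Let $s(b)=\pi_j\alpha_j$ if the bid $b$ wins slot $j$, and $s(b)=0$ if it wins nothing. For $b<b'$, adding the optimality conditions of the two allocations gives $(b'-b)(s(b')-s(b))\ge0$. Thus $s(b')\ge s(b)$.

Suppose that $x_i^t(b)>0$, so that $b$ wins a slot $j\le t$ with $\alpha_j>0$. Every slot $j'>j$ has $\pi_{j'}\alpha_{j'}<\pi_j\alpha_j$. Hence $b'$ wins a slot $j'\le j$, and $x_i^t(b')\ge x_i^t(b)$. So $x_i^t$ is non-decreasing, and \eqref{eq:myerson} is incentive compatible. The payment is $0$ whenever $x_i^t=0$.

To compute it, let $R_j$ be the optimal weighted welfare of the other ads without slot $j$, and let $R_0$ be their optimal weighted welfare with all slots. Except at finitely many bids, $s(b)$ is the slope of the upper envelope of the constant $R_0$ and the lines $R_j+b\,\pi_j\alpha_j$. A positive slope identifies the slot, and slope $0$ means that $x_i^t=0$. The envelope therefore determines the integral in \eqref{eq:myerson}.
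\end{proof}

The theorem applies to Algorithm~\ref{alg:main}, so incentive compatibility does not worsen the optimal deterministic ratio. It also applies to the allocation of Theorem~\ref{thm:prophet} when every length has positive probability. It does not cover Corollary~\ref{cor:lottery}, whose linear program depends on the bids through the numbers $\OPT_t$.

\subsection{Reserve Prices and Revenue}\label{ss:reserve}

\begin{corollary}\label{cor:revenue}
Assume that there are no gap rules and that values are independent and regular. There is a deterministic auction that allocates without knowing $t$, collects payments at the end of the session, and is incentive compatible for every $t$. For every $t$, it earns at least a $1/\ph$ fraction of the optimal expected revenue for $t$ slots.
\end{corollary}

\begin{proof}
Reject the ads with $\psi_i(b_i)<0$, which applies a reserve price to each advertiser. Run Algorithm~\ref{alg:main} on the virtual values of the others. Each $\psi_i$ is non-decreasing, so by the proof of Theorem~\ref{thm:ic} each $x_i^t$ is non-decreasing in $b_i$. Charge \eqref{eq:myerson}. By Theorem~\ref{thm:det}, for every bid profile the virtual welfare of the first $t$ slots is at least $1/\ph$ of the maximum possible. Taking expectations and applying the revenue bound of Section~\ref{ss:auction} proves the claim.
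\end{proof}

\section{Unknown Feed Length with Gap Rules}

Under gap rules, showing one ad can exclude a whole type for the rest of the session. The loss then grows with the number of types.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:gaplow}
For every $k\ge2$ and $r<k$, there is an instance with gap rules and $k$ types that has no $r$-robust lottery. For every perfect square $n\ge4$, there is an instance with gap rules, two types and $n$ slots that has no $r$-robust allocation for any $r<\sqrt n$. In both instances all discounts equal $1$.
\end{theorem}

\begin{proof}
Fix an integer $B\ge2$ and let $n=B^{2(k-1)}$. For $l=0,\dots,k-1$, type $l$ has $B^{2l}$ ads of value $B^{-l}$. Set $G_{ll}=0$, and $G_{ll'}=n$ for $l\ne l'$. Every allocation then uses at most one type.

At length $t=B^{2l}$, the best allocation of type $l$ earns $B^l$. A type $l'<l$ earns at most $B^{l'}\le B^{l-1}$, and a type $l'>l$ earns at most $B^{2l-l'}\le B^{l-1}$.

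Any lottery uses some type $l$ with probability at most $1/k$. At length $B^{2l}$ it earns at most a $1/k+1/B$ fraction of the optimum, and taking $B$ large proves the first claim. For $k=2$, a single allocation omits one of the two types, so at the corresponding length it loses a factor of at least $B=\sqrt n$.
\end{proof}

\subsection{A Matching Lottery}

\begin{theorem}\label{thm:gapup}
Every instance with $k$ types and arbitrary gap rules has a $k$-robust lottery.
\end{theorem}

\begin{proof}
Let $M_\theta$ show only ads of type $\theta$, with the $i$th most valuable one in slot $1+(i-1)(G_{\theta\theta}+1)$, for as long as ads and slots last. This allocation obeys the gap rules.

In any allocation, the $i$th ad of type $\theta$ from the top appears no earlier than that slot. Moving these ads up to those slots, sorting them by value, and replacing them with the best ads of the type cannot reduce their welfare in the first $t$ slots. So type $\theta$ contributes at most $W_t(M_\theta)$ to an optimal allocation for length $t$. Hence $\OPT_t\le\sum_\theta W_t(M_\theta)$, and choosing $\theta$ uniformly at random is $k$-robust.
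\end{proof}

\end{document}
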